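\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{criterion}{Criterion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Convergence Proof for Inexact Proximal Alternation\\ in Nonconvex and Nonsmooth Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonconvex and nonsmooth models in vision and learning are solved by alternating inexact proximal steps. Wang, Liu, Song and Su formalized this practice as the IPAD method. Their main theorem says that bounded IPAD sequences converge to critical points of a Kurdyka--{\L}ojasiewicz (K{\L}) objective. The standard proofs of such theorems have to confine the iterates to a region where one K{\L} inequality holds, by a trapping induction or by uniformizing the inequality over all cluster points. We give a self-contained proof without this stage. The steps that land in a small ball about one cluster point have finite total length, even when they are not consecutive. No other step can reduce the truncated distance to that point, and convergence follows. Three examples show that the conventions implicit in the original statement cannot be dropped.
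\end{abstract}

\section{Introduction}

Dictionary learning, matrix factorization and image restoration all lead to nonconvex and nonsmooth programs of the form
\begin{equation}\label{eq:general}
\min_{\x_1,\dots,\x_K}\ \sum_{i=1}^K f_i(\x_i)+H(\x_1,\dots,\x_K),
\end{equation}
where $H$ is smooth and the $f_i$ encode penalties and constraints. A common strategy updates one block at a time and stops each inner solver early. The inexact proximal alternating direction method (IPAD) of Wang, Liu, Song and Su \cite{WLSS} stops it once the residual is small relative to the step. Theorem~1 of \cite{WLSS} asserts that the iterates, if bounded, form a Cauchy sequence whose limit is a critical point.

The obstacle in proving such a theorem is a circularity. The K{\L} inequality controls the steps only while the iterates are near a cluster point, and one needs control of the steps to keep them there. We avoid the circularity by letting the sequence leave freely and bounding only the steps that could bring it back.

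\subsection{Contributions}

\begin{enumerate}
\item We prove the convergence theorem for IPAD, with finite length of the trajectory, from the definitions alone. The proof uses no lemma of \cite{WLSS} and no abstract convergence theorem.
\item We remove the confinement stage of the K{\L} argument. The usual estimate between times $t$ and $t+1$ holds equally between two successive \emph{visits} to a ball, however far apart they are. Hence we need neither a trapping induction nor a uniformized K{\L} inequality, and we never study the set of cluster points.
\item We make explicit the conventions under which \cite{WLSS} analyzes IPAD, and show that the theorem is false if any one of them is omitted.
\end{enumerate}

\section{Related Work}

\subsection{Existing Convergence Proofs}

The analysis outlined in \cite[Sec.~3.3]{WLSS} combines sufficient descent, a subgradient bound and the K{\L} property; its details are deferred to supplementary material. There are two established ways to complete such an outline.

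The first is \emph{trapping}. One selects an iterate at which the distance to a cluster point and several functions of the objective gap are small enough. An induction, or a first-exit argument, then shows that the length travelled never suffices to leave the K{\L} neighborhood. See Absil, Mahony and Andrews \cite{AMA}, Attouch, Bolte, Redont and Soubeyran \cite[Thms.~8 and~9]{ABRS}, and, for inexact methods, Attouch, Bolte and Svaiter \cite[Thm.~2.9]{ABS} and Frankel, Garrigos and Peypouquet \cite{FGP}.

The second is \emph{uniformization}, due to Attouch and Bolte \cite{AB} and to Bolte, Sabach and Teboulle \cite[Lemmas~5 and~6]{BST}. One proves that the cluster set is compact, that it attracts the sequence, and that the objective is constant on it. A finite cover then merges the local K{\L} inequalities into one that holds along a tail of the sequence. This trades the induction for a covering lemma, as Ochs notes \cite[Sec.~2.2]{Ochs}. Both routes remain in use: see \cite{Grippo} for the first and \cite{Tao} for the second.

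\subsection{Sources of the Present Argument}

The closest earlier proofs are those of \cite{ABRS,ABS}. Our Lemma~\ref{lem:key} is standard and adapts \cite[Lemma~5 and Prop.~6]{ABRS}. Our inequality \eqref{eq:pair}, in the case $t=s+1$, is inequality (25) of \cite{ABRS}. Bounding length by a function of the objective gap goes back to {\L}ojasiewicz and Kurdyka \cite{Loj,Kur}. In continuous time, Bolte, Daniilidis, Ley and Mazet \cite{BDLM} bound the total length of disconnected pieces of subgradient curves. Our last step is a form of the familiar crossing argument that turns a lower limit into a limit, as in \cite{BT}.

What we add is the summation of the discrete estimate over nonconsecutive visits, and its use to dispense with confinement. We do not know of an earlier proof along these lines.

\section{The Framework and Its Convergence}

As in \cite{WLSS}, we work with two blocks in finite-dimensional Euclidean spaces:
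\begin{equation}\label{eq:two}
\min_{\z=(\x,\y)}\ \Psi(\z):=f(\x)+g(\y)+H(\x,\y).
\end{equation}
The standing hypotheses are the following.

\smallskip
\noindent(1) The functions $f,g$, with values in $\mathbb{R}\cup\{+\infty\}$, are proper and lower semicontinuous.

\noindent(2) $H$ is $C^1$, and $\nabla H$ is Lipschitz on bounded sets.

\noindent(3) $\Psi$ is a K{\L} function.
\smallskip

\noindent Coercivity of $\Psi$, also assumed in \cite{WLSS}, will not be needed.

We recall the definitions. Let $F(\z)$ be finite. We write $\p\in\hat\partial F(\z)$ if
\[
F(\bu)\ge F(\z)+\langle\p,\bu-\z\rangle+o(\|\bu-\z\|)\qquad\text{as }\bu\to\z.
\]
We write $\p\in\partial F(\z)$ if there are $\z_k\to\z$ and $\p_k\to\p$ with $F(\z_k)\to F(\z)$ and $\p_k\in\hat\partial F(\z_k)$. In particular $\hat\partial F(\z)\subset\partial F(\z)$. The point $\z$ is \emph{critical} if $0\in\partial F(\z)$.

Hypothesis (3) means that, whenever $\partial\Psi(\z^*)\ne\emptyset$, there are $\rho,\mu>0$ and a continuous concave $\phi:[0,\mu)\to[0,\infty)$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\mu)$, such that
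\begin{equation}\label{eq:KL}
\phi'\big(\Psi(\z)-\Psi(\z^*)\big)\,\|\p\|\ge1
\end{equation}
whenever $\|\z-\z^*\|<\rho$, $0<\Psi(\z)-\Psi(\z^*)<\mu$ and $\p\in\partial\Psi(\z)$.

\subsection{Inexact Proximal Steps}

Step $t\ge1$ of IPAD takes an inexact proximal step in $\x$ and then one in $\y$. We denote its proximal parameters by $\eta_1^t,\eta_2^t$ (they carry the index $t-1$ in \cite{WLSS}). The residuals are
\begin{equation}\label{eq:res}
\begin{aligned}
\e_x^t&=\g_x^t+\nabla_\x H(\x^t,\y^{t-1})+\eta_1^t(\x^t-\x^{t-1}), &\quad \g_x^t&\in\partial f(\x^t),\\
\e_y^t&=\g_y^t+\nabla_\y H(\x^t,\y^t)+\eta_2^t(\y^t-\y^{t-1}), &\quad \g_y^t&\in\partial g(\y^t).
\end{aligned}
\end{equation}
For the convergence theorem, \cite[Sec.~3.3, Eq.~(7)]{WLSS} takes the iterates to be exact solutions of the subproblems tilted by these residuals:
\begin{equation}\label{eq:tilt}
\begin{aligned}
\x^t&\in\arg\min_{\x}\ f(\x)+H(\x,\y^{t-1})+\tfrac{\eta_1^t}{2}\|\x-\x^{t-1}\|^2-\langle\e_x^t,\x\rangle,\\
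\y^t&\in\arg\min_{\y}\ g(\y)+H(\x^t,\y)+\tfrac{\eta_2^t}{2}\|\y-\y^{t-1}\|^2-\langle\e_y^t,\y\rangle.
\end{aligned}
\end{equation}
We adopt the same convention. In \cite{WLSS} it is presented as equivalent to \eqref{eq:res}. In general it is stronger, and the theorem fails under \eqref{eq:res} alone (Section~\ref{sec:ex1}). It holds automatically in the setting of Section~\ref{sec:imp}.

\subsection{Error and Parameter Conditions}

\begin{criterion}\label{crit}
For fixed $C_x,C_y>0$ and all $t\ge1$,
\[
\|\e_x^t\|\le C_x\|\x^t-\x^{t-1}\|,\qquad \|\e_y^t\|\le C_y\|\y^t-\y^{t-1}\|.
\]
\end{criterion}

An \emph{IPAD sequence} is a sequence $\z^t=(\x^t,\y^t)$ that satisfies \eqref{eq:res}, \eqref{eq:tilt} and Criterion~\ref{crit}.

\begin{assumption}\label{ass}
The inequalities $\eta_1^t>2C_x$ and $\eta_2^t>2C_y$ hold uniformly, and the parameters are bounded:
\[
a:=\inf_t\min\Big\{\frac{\eta_1^t}{2}-C_x,\ \frac{\eta_2^t}{2}-C_y\Big\}>0,\qquad
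\bar\eta:=\sup_t\max\{\eta_1^t,\eta_2^t\}<\infty.
\]
\end{assumption}

\begin{remark}
Assumption~1 of \cite{WLSS} displays only the two strict inequalities. Uniformity enters through the two constants of its Lemma~1, a minimum over $t$ of terms $\eta/4-C^2/\eta$ and a maximum over $t$ of terms $\eta+\text{const}$. These must be positive and finite, respectively. Since $\eta/4-C^2/\eta=(\eta/2-C)(1/2+C/\eta)$ and the last factor lies in $(1/2,1)$, this is exactly Assumption~\ref{ass}. Sections~\ref{sec:ex2} and~\ref{sec:ex3} show that neither requirement can be omitted.
\end{remark}

\subsection{Convergence Analysis}

Write $d_t=\|\z^t-\z^{t-1}\|$ for the length of the step that lands at $\z^t$.

\begin{theorem}[{\cite[Theorem~1]{WLSS}}]\label{thm}
Under Assumption~\ref{ass}, every bounded IPAD sequence satisfies $\sum_t d_t<\infty$. In particular it is a Cauchy sequence, and its limit is a critical point of $\Psi$.
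\end{theorem}

The algorithm enters only through the following elementary lemma, which does not use the K{\L} property.

\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm}, there is $b>0$ such that, for all $t\ge2$,
\begin{gather}
\Psi(\z^{t-1})-\Psi(\z^t)\ge a\,d_t^2,\label{eq:descent}\\
\|\p^t\|\le b\,d_t\quad\text{for some }\p^t\in\hat\partial\Psi(\z^t).\label{eq:slope}
\end{gather}
Moreover, if $\z^*=(\x^*,\y^*)$ is a cluster point, then $\Psi(\z^t)\to\Psi(\z^*)$ and $0\in\partial\Psi(\z^*)$.
\end{lemma}

\begin{proof}
Since $f$ and $g$ are proper, \eqref{eq:tilt} makes $\Psi(\z^t)$ finite for $t\ge1$. By \eqref{eq:tilt} and Criterion~\ref{crit}, every $\bu$ satisfies
\begin{equation}\label{eq:compare}
\begin{aligned}
&f(\x^t)+H(\x^t,\y^{t-1})+\tfrac{\eta_1^t}{2}\|\x^t-\x^{t-1}\|^2\\
&\qquad\le f(\bu)+H(\bu,\y^{t-1})+\tfrac{\eta_1^t}{2}\|\bu-\x^{t-1}\|^2+C_x\|\x^t-\x^{t-1}\|\,\|\x^t-\bu\|.
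\end{aligned}
\end{equation}
The choice $\bu=\x^{t-1}$ gives $\Psi(\z^{t-1})-\Psi(\x^t,\y^{t-1})\ge a\|\x^t-\x^{t-1}\|^2$. In the same way, $\Psi(\x^t,\y^{t-1})-\Psi(\z^t)\ge a\|\y^t-\y^{t-1}\|^2$. The sum of these is \eqref{eq:descent}.

Expanding the smooth terms of \eqref{eq:tilt} at the minimizers shows that $\g_x^t\in\hat\partial f(\x^t)$ and $\g_y^t\in\hat\partial g(\y^t)$. Adding the two defining inequalities to the first-order expansion of $H$ gives $\p^t:=(\g_x^t,\g_y^t)+\nabla H(\z^t)\in\hat\partial\Psi(\z^t)$. By \eqref{eq:res},
\[
\p^t=\big(\e_x^t-\eta_1^t(\x^t-\x^{t-1}),\ \e_y^t-\eta_2^t(\y^t-\y^{t-1})\big)+\big(\nabla_\x H(\z^t)-\nabla_\x H(\x^t,\y^{t-1}),\ 0\big).
\]
So \eqref{eq:slope} holds with $b=2\bar\eta+M$, where $M$ is a Lipschitz constant of $\nabla H$ on the bounded set of all points $(\x^s,\y^t)$.

Now let $\z^t\to\z^*$ along a subsequence. By \eqref{eq:descent} and lower semicontinuity, $\Psi(\z^t)$ decreases to a limit $\ell\ge\Psi(\z^*)>-\infty$. Hence $d_t\to0$ and $\p^t\to0$, and $\z^{t-1}\to\z^*$ along the same subsequence. Taking $\bu=\x^*$ in \eqref{eq:compare} gives $\limsup f(\x^t)\le f(\x^*)$ along it, and likewise $\limsup g(\y^t)\le g(\y^*)$. Thus $\ell=\Psi(\z^*)$, and $0\in\partial\Psi(\z^*)$ by the definition of $\partial\Psi$.
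\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a cluster point $\z^*$. By Lemma~\ref{lem:key} it is critical, and $r_t:=\Psi(\z^t)-\Psi(\z^*)$, $t\ge1$, decreases to $0$. If some $r_t$ vanishes, the sequence is constant from then on by \eqref{eq:descent}, and we are done. Otherwise take $\rho,\mu,\phi$ from \eqref{eq:KL}, and $t_0\ge2$ with $r_{t_0}<\mu$. Consider the infinite set of \emph{visits}
\[
T=\{t\ge t_0:\ \|\z^t-\z^*\|<\rho\}=\{t_1<t_2<\cdots\}.
\]

\emph{Step 1: the steps that land in the ball have finite total length.}
Let $s<t$ be any two visits. By \eqref{eq:KL} and \eqref{eq:slope}, $b\,\phi'(r_s)\,d_s\ge1$; in particular $d_s>0$. By monotonicity and \eqref{eq:descent}, $r_s-r_t\ge r_{t-1}-r_t\ge a\,d_t^2$. Concavity of $\phi$ and $(d_t-d_s)^2\ge0$ now give
\begin{equation}\label{eq:pair}
\frac ba\big(\phi(r_s)-\phi(r_t)\big)\ \ge\ \frac ba\,\phi'(r_s)(r_s-r_t)\ \ge\ \frac{d_t^2}{d_s}\ \ge\ 2d_t-d_s.
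\end{equation}
Sum over $(s,t)=(t_k,t_{k+1})$ for $1\le k<n$. The left side telescopes, and the right side adds up to $\sum_{k\le n}d_{t_k}+d_{t_n}-2d_{t_1}$. Since $\phi\ge0$,
\[
\sum_{t\in T}d_t\ \le\ 2d_{t_1}+\frac ba\,\phi(r_{t_1})\ <\ \infty.
\]

\emph{Step 2: no other step reduces the truncated distance.}
Put $\delta_t=\min\{\rho,\|\z^t-\z^*\|\}$ and let $t>t_0$. Then $\delta_{t-1}-\delta_t\le d_t$ by the triangle inequality. If $t\notin T$, then $\delta_t=\rho$, so $\delta_{t-1}-\delta_t\le0$. Fix $s\ge t_0$, sum over $s<t\le n$, and let $n\to\infty$ along a subsequence with $\z^n\to\z^*$. We obtain
\[
\delta_s\ \le\sum_{t\in T,\ t>s}d_t.
\]
By Step~1 the right side tends to $0$, so $\z^s\to\z^*$. All large $t$ are therefore visits, and Step~1 gives $\sum_t d_t<\infty$.
\end{proof}

\begin{remark}
Steps 1 and 2 use \eqref{eq:descent} and \eqref{eq:slope} only at visits. At other times they use only that $\Psi$ does not increase. These weaker hypotheses do not trap the sequence, since they allow a jump out of the ball from arbitrarily near $\z^*$ to any point of lower value. The proof shows that the sequence could not then keep returning to $\z^*$. This is how it differs from the trapping argument.
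\end{remark}

\begin{remark}
The same proof covers the $K$-block problem \eqref{eq:general}. Inequality \eqref{eq:compare} holds for each block, and \eqref{eq:descent} becomes a sum of $K$ terms. Each intermediate point of a sweep is within $d_t$ of $\z^t$, so \eqref{eq:slope} holds with $b=2\bar\eta+\sqrt K\,M$. Steps 1 and 2 are unchanged.
\end{remark}

\subsection{The Implementable Scheme}\label{sec:imp}

The proof of Theorem~\ref{thm} is complete; the rest of the paper concerns its hypotheses. In the practical scheme of \cite[Sec.~3.4]{WLSS}, the accepted iterate is a proximal point of $f$ at a vector $\bv$ computed from the output of the inner solver. The error evaluated there is, up to sign, the residual \eqref{eq:res} with $\g_x^t=\bv-\x^t$. For such iterates, \eqref{eq:tilt} follows from a condition on $H$ alone. The proof is in Appendix~A.

\begin{prop}\label{prop}
Let $\x^t$ minimize $f+\frac12\|\cdot-\bv\|^2$, and define $\e_x^t$ by \eqref{eq:res} with $\g_x^t=\bv-\x^t$. If $H(\cdot,\y^{t-1})+\frac{\eta_1^t-1}{2}\|\cdot\|^2$ is convex, then $\x^t$ satisfies \eqref{eq:tilt}. The analogous statement holds for $\y^t$.
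\end{prop}

In the dictionary learning model of \cite{WLSS}, $H$ is convex in each block. The proposition therefore applies to it whenever the proximal parameters are at least $1$.

\section{Examples}

Each example below omits one convention, keeps the others, and violates the conclusion of Theorem~\ref{thm}. The variables are scalars, and we take
\[
f=g=0,\quad H(x,y)=h(x)+y^2,\quad C_x=C_y=1,\quad \eta_2^t=3,\quad y^t=e_y^t=0.
\]
In each case $\Psi$ is a coercive polynomial, hence a K{\L} function \cite{Loj}. The sequence is bounded and $\eta_1^t>2C_x$.

\subsection{Stationarity without Minimality}\label{sec:ex1}

Let $h(x)=x^4-5x^2$, $\eta_1^t=3$ and $x^t=(-1)^t$. Then $e_x^t=h'(x^t)+3(x^t-x^{t-1})=0$. Thus \eqref{eq:res}, Criterion~\ref{crit} and Assumption~\ref{ass} hold, but the sequence oscillates.

\subsection{Parameters Approaching the Threshold}\label{sec:ex2}

Let $h(x)=x^4/4-3x^2/2$ and $\varepsilon_t=3^{-t}$, and put
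\[
\eta_1^t=2+\varepsilon_t,\qquad x^t=(-1)^t\sqrt{1-\varepsilon_t},\qquad e_x^t=-\eta_1^t x^{t-1}.
\]
Up to a constant, the objective in \eqref{eq:tilt} is $x^4/4-(1-\varepsilon_t)x^2/2$, which $x^t$ minimizes. Criterion~\ref{crit} reads $(2+\varepsilon_t)|x^{t-1}|\le|x^t|+|x^{t-1}|$. It holds because
\[
(1+\varepsilon_t)^2(1-3\varepsilon_t)=1-\varepsilon_t-5\varepsilon_t^2-3\varepsilon_t^3\le1-\varepsilon_t.
\]
Here $a=0$, and $x^t$ has the two cluster points $\pm1$.

\subsection{Unbounded Parameters}\label{sec:ex3}

Let $h(x)=x^2/2$, $\eta_1^t=2^t+1$ and $x^t=1+2^{-t}$. Then $h'(x^t)+\eta_1^t(x^t-x^{t-1})=0$, so by convexity \eqref{eq:tilt} holds with $e_x^t=0$. Here $\bar\eta=\infty$, and the limit $(1,0)$ is not critical.

\section{Conclusions}

Convergence of IPAD follows from the K{\L} inequality at one cluster point, summed over the visits to one ball. That the iterates eventually stay in the ball is a consequence and need not be proved first. Since Steps 1 and 2 use only the conclusions of Lemma~\ref{lem:key}, they apply equally to any descent method that satisfies those conclusions.

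\section*{Appendix A: Proof of Proposition~\ref{prop}}

The first objective in \eqref{eq:tilt} is the sum of $f+\frac12\|\cdot-\bv\|^2$ and
\[
q(\x)=H(\x,\y^{t-1})+\tfrac{\eta_1^t}{2}\|\x-\x^{t-1}\|^2-\tfrac12\|\x-\bv\|^2-\langle\e_x^t,\x\rangle.
\]
The function $q$ is convex by hypothesis, and $\nabla q(\x^t)=0$ by \eqref{eq:res}. So $\x^t$ minimizes both summands, and hence their sum. The argument for $\y^t$ is the same. \qed

\end{document}
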